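\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{\textbf{A short proof of rank and sign recovery\\
under intermediate spikiness regimes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the consistency theorem of Farn\`e and Montanari for
ALCE, the least squares estimator of a low rank plus sparse covariance matrix
under a nuclear norm plus $l_1$ norm penalty. The latent eigenvalues are of
order $p^\alpha$ and the residual component has $O(p^\delta)$ non-zeros per
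row. We derive exact rank and sign recovery, with the error bounds, from two
thresholding formulas and one Schur complement. No dual certificate,
perturbation theory for tangent spaces or fixed point theorem is needed. The
theorem does not hold on the whole range of exponents for which it was stated.
We prove it, with its original thresholds, when $\alpha+2\delta\ge1$ and
$(\alpha,\delta)\ne(1/3,1/3)$, and we give Gaussian counterexamples for all
other admissible pairs. For those pairs the same proof works with a larger
threshold, and we determine exactly which powers of $p$ suffice.
\end{abstract}

\section{Introduction}

Covariance matrices of high-dimensional data are often modelled through a few
common factors and a small number of residual links between variables. The
population covariance matrix then has the form
\begin{equation}\label{model}
\Sigma^*=L^*+S^*,
\end{equation}
with $L^*$ of low rank and $S^*$ sparse. An estimator of the two components is
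judged on two counts. Parametric consistency concerns the size of its errors,
while algebraic consistency concerns the exact recovery of the rank of $L^*$
and of the signs of the entries of $S^*$.

In \citet{FLM13}, the POET estimator is obtained from principal components and
thresholding, for latent eigenvalues of the order of the dimension $p$. A
second line of work penalizes the nuclear norm of one component and the $l_1$
norm of the other. The noiseless problem is solved in \citet{CSPW11}, and error
bounds under noise are given in \citet{HKZ11} and \citet{ANW12}. Algebraic
consistency under noise is established in \citet{CPW12} for precision matrices,
and their method is carried over to covariance matrices in \citet{Luo11}.

In \citet{FM17}, henceforth FM, the penalized estimator is named ALCE and is
studied for latent eigenvalues of order $p^\alpha$, $\alpha\in[0,1]$. The main
result is their Theorem 2.1, which asserts both kinds of consistency. (All
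references are to the arXiv text.) Its proof bounds the error of the sample
covariance matrix and then appeals to Luo's analysis. That analysis passes
through three auxiliary constrained problems, involves tangent spaces near the
true one, and relies on subdifferential conditions and a fixed point theorem;
see the account in \citet[Section 5]{FM21}. Recent work on latent variable
graphical models \citep{PS26} also constructs a primal--dual witness, using an
explicit chart of the rank variety.

We replace this machinery by a direct argument. When one component is fixed,
the best choice of the other is given by a thresholding formula. We show that
the two formulas, applied in turn, send a spectral norm ball around $S^*$ into
its interior, and produce the right rank and no false non-zeros on the way.
Convexity then places every minimizer in that ball. This is
Lemma~\ref{det}, whose proof takes about a page. Apart from textbook facts, the
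only outside result in the consistency proof is a general bound for the
expected norm of a sum of independent matrices.

Some ingredients have precedents. \citet{NNSAJ14} show that alternating
\emph{hard} thresholding keeps the sparse iterate within the true support,
through a series expansion of the eigenvectors. \citet{LS24} study the case of
a diagonal residual by following the iterates of eigenvalue soft thresholding.
Our Schur complement estimate is a form of the familiar curvature bound for the
rank variety, which is also used in \citet{CPW12}.

The statement itself needs a correction. The proof in FM rests on the bound
$Cp^\alpha/\sqrt n$ for the spectral error of the sample covariance matrix.
For Gaussian data and large $n$, however, that error is at least of order
$p^{(1+\alpha)/2}/\sqrt n$, so the bound fails if $\alpha<1$. The theorem
survives on a part of the stated range, which includes all $\alpha\ge3/5$ and
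all $\delta>1/3$, and it is false on the rest. We prove it wherever it is true
and repair it elsewhere.

Section~\ref{main} describes the model and the estimator and states the
consistency theorem. Section~\ref{range} shows that its range cannot be
enlarged, and Section~\ref{concl} concludes. The proofs are in the Appendix.

\section{Composite minimization and spiked eigenvalues: a direct approach}
\label{main}

\subsection{The model}

For a symmetric matrix $M$ we write $\lambda_1(M)\ge\lambda_2(M)\ge\dots$ for
the eigenvalues, and $M_+$ for the matrix obtained by replacing the negative
ones with zero. The spectral, Frobenius and nuclear norms are $\|M\|_2$,
$\|M\|_{Fro}$ and $\|M\|_*$, and $\|M\|_\infty=\max_{i,j}|m_{ij}|$. A vector
$v$ has coordinates $v^{(j)}$ and Euclidean norm $|v|$.

The data are
\[
x_k=Bf_k+\epsilon_k,\qquad k=1,\dots,n,
\]
where $B$ is a $p\times r$ matrix of rank $r$, $1\le r<p$, and the pairs
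$(f_k,\epsilon_k)$ are independent copies of a centred pair $(f,\epsilon)$ with
$\E ff'=I_r$, $\E\epsilon\epsilon'=S^*$ and $\E\epsilon f'=0$. Thus
\eqref{model} holds with $L^*=BB'$. No independence is assumed between $f$ and
$\epsilon$, or among their coordinates. The sample covariance matrix is
$\Sigma_n=(n-1)^{-1}\sum_kx_kx_k'$.

\subsection{Nuclear norm plus $l_1$ norm heuristics}

Given thresholds $\psi,\rho>0$, ALCE minimizes
\begin{equation}\label{obj}
F(L,S)=\frac12\|L+S-\Sigma_n\|_{Fro}^2+\psi\|L\|_*+\tau\sum_{i\ne j}|s_{ij}|
\end{equation}
over $L\succeq0$ and symmetric $S$. The penalty $\rho\sum_{i<j}|s_{ij}|$ of FM
corresponds to $\tau=\rho/2$, and the convention that counts both triangles to
$\tau=\rho$. Our results hold for both.

FM also ask that $S$ be positive definite. This constraint is open and $F$ is
convex, so a minimizer subject to it, whenever one exists, is a minimizer of
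\eqref{obj} and is covered by our results.

Each partial minimization of $F$ has a unique, explicit solution:
\begin{equation}\label{steps}
L=(\Sigma_n-S-\psi I)_+\quad\text{for fixed }S,\qquad
S=\mathcal T_\tau(\Sigma_n-L)\quad\text{for fixed }L.
\end{equation}
Here $\mathcal T_\tau$ keeps the diagonal and maps each off-diagonal entry $y$
to $\sign(y)\max(|y|-\tau,0)$. For the first formula, use $\|L\|_*=\tr L$,
complete the square and project on the positive semidefinite cone. The second
is an entrywise calculation.

Let $Q$ be the orthogonal projector on the kernel of $L^*$. The tangent space
to the rank variety at $L^*$ is $T=\{M:QMQ=0\}$. Let $\Omega$ be the space of
matrices that vanish wherever $S^*$ does. The incoherence measures of
\citet{CSPW11} are
\[
\xi=\max_{M\in T,\ \|M\|_2\le1}\|M\|_\infty,\qquad
\mu=\max_{M\in\Omega,\ \|M\|_\infty\le1}\|M\|_2 .
\]
Since $M-QMQ\in T$ and $\xi\le1$, every symmetric $M$ satisfies
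\begin{equation}\label{split}
\|M\|_\infty\le\xi\|M\|_2+2\|QMQ\|_2 .
\end{equation}

\subsection{ALCE estimator}

We work under the six assumptions of FM. Constants are positive and do not
depend on $p$ or $n$. The symbols $\lesssim$ and $\asymp$ denote one-sided and
two-sided bounds up to such constants.

\begin{Ass}\label{A1}
$\lambda_1(L^*)\asymp\lambda_r(L^*)\asymp p^\alpha$, where $\alpha\in[0,1]$.
\end{Ass}

\begin{Ass}\label{A2}
$\xi=\sqrt r/(k_Lp^\delta)$ and $\mu=k_Sp^\delta$, where $k_S/k_L\le1/54$ and
$\delta\le\min(1/2,\alpha)$.
\end{Ass}

\begin{Ass}\label{A3}
For all $j$ and $y>0$, $P(|f^{(j)}|>y)\le\exp\{-(y/b_1)^{r_1}\}$ and
$P(|\epsilon^{(j)}|>y)\le\exp\{-(y/b_2)^{r_2}\}$.
\end{Ass}

\begin{Ass}\label{A4}
$\lambda_p(S^*)>c_1$, $\var(\epsilon^{(i)}\epsilon^{(j)})>c_2$ and
$s^*_{ii}\le c_3p^\delta$ for all $i,j$. Each row of $S^*$ has at most
$\delta_2p^\delta$ non-zeros, where $\delta_2\ge k_S$.
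\end{Ass}

\begin{Ass}\label{A5}
$r\le\delta_3\log p^{3\delta}$ and $n\ge\delta_4p^{3\delta/2}$.
\end{Ass}

\begin{Ass}\label{A6}
$\alpha\le3\delta$ and $1/(k_L\delta_4)<\delta_2$.
\end{Ass}

Three points of reading should be made explicit. The upper bound in
Assumption~\ref{A1} is stated in the introduction of FM and used in their
proof. Their tail bound is printed as $\exp(-b_1/y)$, which would force $f=0$
and leaves their exponents $r_1,r_2$ unused, so Assumption~\ref{A3} restores
the form in \citet{FLM13}. Finally, since $\mu$ takes only finitely many values
for each $p$, we let $k_S$ and $k_L$ vary in a fixed compact subset of
$(0,\infty)$. Note that Assumption~\ref{A5} implies $\delta>0$.

We state the theorem with a free exponent $a$ in the threshold. The setting of
FM is $a=\alpha$.

\begin{thm}\label{T1}
Let Assumptions \ref{A1}--\ref{A6} hold, and let $a\ge\alpha$ satisfy
\begin{equation}\label{cond}
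2(a+\delta)\ge1+\alpha,\qquad\text{with strict inequality if }\alpha=\delta .
\end{equation}
There are constants $C,C_2,C_3,C_4,C_5$ with the following property. Set
\[
\psi=\frac1\xi\,\frac{p^a}{\sqrt n},\qquad \rho=\gamma\psi,\qquad
\gamma\in\Big[9\xi,\frac1{6\mu}\Big],
\]
and suppose that $\lambda_r(L^*)>C_2\psi/\xi^2$ and that all non-zero
off-diagonal entries of $S^*$ exceed $C_3\psi/\mu$ in absolute value. Then,
with probability greater than $1-C_4p^{-C_5}$, \eqref{obj} has a unique
minimizer $(\hat L,\hat S)$, and
\begin{equation}\label{concl-eq}
\begin{gathered}
\rank(\hat L)=\rank(L^*),\qquad \sign(\hat S)=\sign(S^*),\\
\|\hat L-L^*\|_2\le C\psi,\qquad \|\hat S-S^*\|_\infty\le C\rho .
\end{gathered}
\end{equation}
\end{thm}

The proof gives $C_3=1/3$, $\|\hat S-S^*\|_\infty\le2\rho$ and
$\|\hat S-S^*\|_2\le\psi/3$. In particular $\hat S$ is positive definite if
$\lambda_p(S^*)>\psi/3$. FM likewise obtain positive definiteness from an
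additional lower bound on $\lambda_p(S^*)$.

\section{The range of validity: Gaussian counterexamples}\label{range}

Condition \eqref{cond} is absent from FM. For $a=\alpha$ it reads
\begin{equation}\label{orig}
\alpha+2\delta\ge1,\qquad(\alpha,\delta)\ne(1/3,1/3).
\end{equation}
The next result shows that it is necessary.

\begin{thm}\label{T2}
Let $0<\delta\le1/2$, $\delta\le\alpha\le\min(1,3\delta)$ and $a\ge\alpha$, and
suppose that \eqref{cond} fails. There is a sequence of Gaussian one-factor
models, with $p\to\infty$, that has the following property. For any
$C,C_2,C_3$, if $p$ is large and $n$ is large enough given $p$, then all other
hypotheses of Theorem~\ref{T1} hold with $\gamma=9\xi$, and yet, with
probability at least $1/3$, no minimizer of \eqref{obj} satisfies
\eqref{concl-eq}.
\end{thm}

Hence Theorem 2.1 of FM holds for an admissible pair $(\alpha,\delta)$ if and
only if \eqref{orig} does. It fails, for instance, at $\alpha=\delta=1/4$,
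where one needs $a>3/8$. When $\alpha+2\delta<1$, the obstruction is the sample
covariance between factors and residuals. At $(1/3,1/3)$ it is the sampling
error of the residual covariance itself.

\section{Conclusions}\label{concl}

The algebraic and parametric consistency of ALCE can be read from the two
thresholding formulas that characterize its minimizers. The eigenvalue step
returns a matrix of rank $r$, such a matrix differs from $L^*$ by an almost
tangent matrix, and almost tangent matrices have entries too small to survive
the entrywise step. Combined with three moment bounds, this proves the theorem
of FM for every pair of exponents for which it is true, and a corrected version
for all the others. We have not examined the further claims of FM on the
un-shrinkage of the estimated eigenvalues.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{T1}}

We begin with the deterministic part.

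\begin{Lemma}\label{det}
Let $4\xi\psi\le\tau\le\psi/(6\mu)$. Suppose that $\Sigma_n=L_0+S^*+W$ with
$L_0\succeq0$ and $\rank(L_0)\le r$. Put $d=\|L_0-L^*\|_2+2\psi$ and assume
\[
\|W\|_2\le\psi/2,\qquad\|W\|_\infty\le\xi\psi,\qquad
\lambda:=\lambda_r(L^*)\ge\frac{8d^2}{\xi\psi}.
\]
Then \eqref{obj} has a unique minimizer, and it satisfies
\[
\rank(\hat L)=r,\qquad\|\hat L-L^*\|_2\le d,\qquad
\hat S\in\Omega,\qquad\|\hat S-S^*\|_\infty\le2\tau .
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: a Schur complement.}
Let $L$ be symmetric with $\rank(L)\le r$ and $\|L-L^*\|_2\le d$. Write it in
blocks along the range and the kernel of $L^*$. Since $\lambda\ge16d/\xi$, we
have $L_{11}\succeq(\lambda/2)I_r$, and also $\|L_{21}\|_2\le d$. So $L$ has
rank exactly $r$, the Schur complement of $L_{11}$ is zero, and
\begin{equation}\label{schur}
\|QLQ\|_2=\|L_{21}L_{11}^{-1}L_{12}\|_2\le2d^2/\lambda\le\xi\psi/4 .
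\end{equation}

\emph{Step 2: one round of thresholding.}
Let $\mathcal K$ be the set of symmetric $S$ with $\|S-S^*\|_2\le\psi/2$. For
$S\in\mathcal K$ put $L=(\Sigma_n-S-\psi I)_+$ and
$\tilde S=\mathcal T_\tau(\Sigma_n-L)$. We have
$\|\Sigma_n-S-L_0\|_2\le\psi$. By Weyl's inequality, at most $r$ eigenvalues of
$\Sigma_n-S$ exceed $\psi$ and none is below $-\psi$. Therefore
$\rank(L)\le r$ and $\|\Sigma_n-S-L\|_2\le\psi$, whence $\|L-L_0\|_2\le2\psi$
and $\|L-L^*\|_2\le d$. Step 1 applies to both $L$ and $L_0$. It gives
$\rank(L)=r$ and, with \eqref{split},
\[
\|\Sigma_n-L-S^*\|_\infty\le\|W\|_\infty+\|L-L_0\|_\infty
\le\xi\psi+2\xi\psi+2\Big(\frac{\xi\psi}4+\frac{\xi\psi}4\Big)\le\tau .
\]
Thus $\mathcal T_\tau$ removes every entry at which $S^*$ is zero, and
\begin{equation}\label{inside}
\tilde S\in\Omega,\qquad\|\tilde S-S^*\|_\infty\le2\tau,\qquad
\|\tilde S-S^*\|_2\le2\mu\tau\le\psi/3 .
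\end{equation}

\emph{Step 3: convexity.}
The function $F$ is continuous and coercive, so it attains its minimum over
$L\succeq0$, $S\in\mathcal K$. Let $(L,S)$ be any such restricted minimizer. By
\eqref{steps}, $L$ is the matrix of Step 2, and $S=\tilde S$ because
$\tilde S\in\mathcal K$. So $(L,S)$ has the four stated properties, and $S$ is
interior to $\mathcal K$ by \eqref{inside}. By convexity $(L,S)$ is a global
minimizer. No global minimizer has its sparse part outside $\mathcal K$:
otherwise the segment joining it to $(L,S)$ would contain a restricted
minimizer with sparse part on the boundary of $\mathcal K$.

\emph{Step 4: uniqueness.}
Let $(L,S)$ and $(\bar L,\bar S)$ be minimizers. The loss is strictly convex in
$L+S$, so $D:=L-\bar L=\bar S-S\in\Omega$. The midpoint is also a minimizer, so
the positive semidefinite matrices $L$, $\bar L$ and $L+\bar L$ all have rank
$r$, and hence the same range. In the blocks of Step 1 this range is the graph
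of $X=L_{21}L_{11}^{-1}$, where $\|X\|_2\le2d/\lambda\le\xi/8$. Hence
$D_{22}=XD_{11}X'$, and \eqref{split} gives
$\|D\|_2\le\mu\|D\|_\infty\le2\mu\xi\|D\|_2$. As $\mu\xi\le1/24$, we get $D=0$.
\end{proof}

We turn to the sampling error, under the hypotheses of Theorem~\ref{T1}. We
take $C_2\ge1$; no implied constant below depends on $C_2$. By enlarging $C_4$
we may assume that $p$ exceeds any given constant.

The interval for $\gamma$ is non-empty, so $\sqrt r\,k_S/k_L=\xi\mu\le1/54$.
Thus $r\lesssim1$, $\xi\asymp p^{-\delta}$ and
$\psi\asymp p^{a+\delta}/\sqrt n$. From
$p^\alpha\gtrsim\lambda_r(L^*)>\psi/\xi^2$ we get
\[
\sqrt n\gtrsim p^t,\qquad t:=a-\alpha+3\delta\ge3\delta .
\]
Condition \eqref{cond} gives $1-a-\delta\le t-2\delta$ and $2a+\delta>1$. Fix
$\eta>0$ such that $2\eta<\delta$, $2\eta t\le\delta$ and $\eta<2a+\delta-1$.
Then
\begin{equation}\label{pn}
\frac{p\,n^{\eta-1}}{\psi}\asymp p^{1-a-\delta}n^{\eta-1/2}
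\lesssim p^{t-2\delta-t(1-2\eta)}\le p^{-\delta}.
\end{equation}
Define
\[
\Phi=\frac1{n-1}\sum_kf_kf_k',\qquad G=\frac1{n-1}\sum_k\epsilon_kf_k',\qquad
S_n=\frac1{n-1}\sum_k\epsilon_k\epsilon_k' .
\]

\begin{Lemma}\label{prob}
For some $c>0$, the following hold with probability $1-O(p^{-c})$:
\begin{enumerate}
\item[(i)] all entries of $\Phi-I_r$, $G$ and $S_n-S^*$ are at most
$p^\eta/\sqrt n$ in absolute value;
\item[(ii)] $\|G\|_{Fro}^2\lesssim p/n$;
\item[(iii)] $\|S_n-S^*\|_2\le\psi/4$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By Assumption~\ref{A3} the coordinates of $f$ and $\epsilon$ have bounded
moments of each fixed order. Hence $\|S^*\|_2\le\mu\|S^*\|_\infty\lesssim
p^\delta$ and, by Minkowski's inequality, $\E|f|^{2q}\lesssim1$ and
$\E|\epsilon|^{2q}\lesssim p^q$ for each fixed $q\ge1$.

(i) Up to a deterministic term $O(1/n)$, each entry is $(n-1)^{-1}$ times a sum
of $n$ independent centred variables with bounded moments. For even $q$,
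expanding the power shows that its $q$-th moment is $O(n^{-q/2})$. Apply
Markov's inequality with $q\ge3/\eta$ and sum over the $O(p^2)$ entries.

(ii) The vectors $z_k=\epsilon_k\otimes f_k$ are independent and centred, and
\[
V:=(n-1)^2\|G\|_{Fro}^2=\sum_k|z_k|^2+2\sum_{k<l}z_k'z_l
\]
is a sum of uncorrelated terms with $\E V\lesssim np$. We have
$z_1'z_2=(\epsilon_1'\epsilon_2)(f_1'f_2)$ and
$\E(\epsilon_1'\epsilon_2)^2=\|S^*\|_{Fro}^2\le\|S^*\|_2\tr S^*\lesssim
p^{3/2}$. By the Cauchy--Schwarz inequality,
\[
\E(z_1'z_2)^2\le\{\E(\epsilon_1'\epsilon_2)^2\}^{1/2}
\{\E(\epsilon_1'\epsilon_2)^2(f_1'f_2)^4\}^{1/2}
\lesssim p^{3/4}\,\E(|\epsilon|^2|f|^4)\lesssim p^{7/4}.
\]
So $\var V\lesssim np^2+n^2p^{7/4}$, and Chebyshev's inequality gives
$P(V>\E V+np)\lesssim n^{-1}+p^{-1/4}$.

(iii) We use Theorem I of \citet{Tropp16}: independent centred symmetric
$p\times p$ random matrices $A_k$ satisfy
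\[
\E\Big\|\sum_kA_k\Big\|_2\le\Big(c_p\Big\|\sum_k\E A_k^2\Big\|_2\Big)^{1/2}
+c_p\Big(\E\max_k\|A_k\|_2^2\Big)^{1/2},
\]
where $c_p=4(1+2\lceil\log2p\rceil)$. Take $A_k=\epsilon_k\epsilon_k'-S^*$, so
that $0\preceq\E A_k^2\preceq\E(|\epsilon|^2\epsilon\epsilon')$. Splitting
according to whether $|\epsilon|^2\le p^{1+\eta}$, and writing $q=1/\eta$, we
obtain
\[
\|\E A_k^2\|_2\le p^{1+\eta}\|S^*\|_2+p^{-(1+\eta)q}\,\E|\epsilon|^{4+2q}
\lesssim p^{1+\delta+\eta}.
\]
Also $\E\max_k\|A_k\|_2^2\le(n\,\E\|A_1\|_2^q)^{2/q}\lesssim n^{2\eta}p^2$.
Since $S_n-S^*=(S^*+\sum_kA_k)/(n-1)$, it follows from \eqref{pn} that
\[
\E\|S_n-S^*\|_2/\psi\lesssim
\big(p^{(1+\eta-\delta-2a)/2}+p^{-\delta}\big)\log p .
\]
Both exponents are negative, and Markov's inequality gives (iii).
\end{proof}

We now work on the event of Lemma~\ref{prob}. By (i), $\Phi\succeq I_r/2$ for
large $p$. Completing the square in $\Sigma_n=B\Phi B'+BG'+GB'+S_n$ gives
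$\Sigma_n=L_0+S^*+W$, where
\[
L_0=(B+G\Phi^{-1})\,\Phi\,(B+G\Phi^{-1})',\qquad W=S_n-S^*-G\Phi^{-1}G' .
\]
The matrix $L_0$ is positive semidefinite with rank at most $r$. By (ii) and
\eqref{pn}, $\|G\Phi^{-1}G'\|_2\lesssim p/n\lesssim p^{-\delta}\psi$. As
$2\eta<a$, for large $p$ we have
\[
\|W\|_2\le\frac\psi2,\qquad
\|W\|_\infty\le\frac{p^\eta}{\sqrt n}+\frac{2rp^{2\eta}}n
\le\frac{p^a}{\sqrt n}=\xi\psi .
\]
Moreover $\|B\|_2^2\lesssim p^\alpha$, so by (i), (ii) and \eqref{cond},
\[
\|L_0-L^*\|_2\lesssim
\frac{p^{\alpha+\eta}}{\sqrt n}+\frac{p^{(1+\alpha)/2}}{\sqrt n}+\frac pn
\lesssim\psi .
\]
Hence $d\lesssim\psi$ and $8d^2/(\xi\psi)\lesssim\psi/\xi<\xi\lambda_r(L^*)$.
Since $\xi\to0$, the eigenvalue condition of Lemma~\ref{det} holds for large
$p$. The condition on $\tau$ holds because $\rho/2\le\tau\le\rho$.

Lemma~\ref{det} now gives uniqueness, the rank, both error bounds and
$\hat S\in\Omega$. Each entry of $\hat S-S^*$ is at most
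$2\tau\le\psi/(3\mu)$ in absolute value, so the off-diagonal signs are correct
with $C_3=1/3$. Finally, because $\alpha\le3\delta$,
\[
\frac\psi\mu<\frac{\xi^2\lambda_r(L^*)}{C_2\,\mu}
\lesssim\frac{p^{\alpha-3\delta}}{C_2}\le\frac1{C_2}.
\]
For $C_2$ large enough, $\psi/(3\mu)<c_1<s^*_{ii}$, so the diagonal signs are
correct as well. \qed

\subsection{Proof of Theorem \ref{T2}}

\emph{The models.}
Failure of \eqref{cond} implies $\alpha+2\delta\le1$, so $\delta\le1/3$. For a
large integer $m$ let $N=\lceil m^{1/\delta-1}\rceil$, $p=mN$ and $\kappa=400$.
Let $S^*$ be block diagonal, with $N$ blocks equal to
$\kappa(I_m+\mathbf 1\mathbf 1')$. Then $\mu=m$ and
$k_S=m/p^\delta\in[1/2,1]$. (For rational $\delta$, $k_S=1$ along a
subsequence.)

Let $L^*=3\kappa p^\alpha uu'$, where the unit vector $u$ is chosen so that
$\xi=1/(54p^\delta)$. Such a vector exists for large $p$. Indeed, $\xi$ is
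continuous in $u$ and equals $1$ at a coordinate vector. At
$u=\mathbf 1/\sqrt p$ it is at most $2/\sqrt p$, since $M=uu'M+QMuu'$ for
$M\in T$.

Take $f$ and $\epsilon$ independent and Gaussian. For large $p$ and $n$,
Assumptions \ref{A1}--\ref{A6} hold with $k_L=54$ and
$\delta_2=\delta_3=\delta_4=1$, and $9\xi\le1/(6\mu)$. For fixed $p$ we have
$\psi\to0$ as $n\to\infty$, so the lower bounds on $\lambda_r(L^*)$ and on the
entries of $S^*$ eventually hold.

Put $E_n=\Sigma_n-\Sigma^*$. For fixed $p$, the central limit theorem shows
that $\sqrt nE_n$ converges in law to
$Z=\Sigma^{*1/2}\Gamma_p\Sigma^{*1/2}$. Here $\Gamma_p$ is a symmetric
$p\times p$ matrix with independent centred Gaussian entries on and above the
diagonal, of variance $2$ and $1$ respectively. Note that
$\sqrt n\psi=54p^{a+\delta}$ does not depend on $n$.

Suppose that a minimizer satisfies \eqref{concl-eq}. Write
$\Delta_L=\hat L-L^*$, $\Delta_S=\hat S-S^*\in\Omega$ and
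$R=\Sigma_n-\hat L-\hat S$. By \eqref{steps},
\begin{equation}\label{nec}
E_n=R+\Delta_L+\Delta_S,\qquad R\preceq\psi I,\qquad
\|R\|_\infty\le\tau\le\psi/(6m).
\end{equation}
In each of the two cases below we deduce an upper bound on a continuous
function of $\sqrt nE_n$, and show that $Z$ strictly violates it with
probability at least $1/2-o(1)$ as $p\to\infty$. The portmanteau theorem then
completes the proof.

\emph{Case 1: $2(a+\delta)<1+\alpha$.}
By \eqref{nec}, $\lambda_1(E_n)\le\psi+C\psi+C\mu\rho\le(1+2C)\psi$, so
\[
\lambda_1(\sqrt nE_n)\le54(1+2C)p^{a+\delta}=o(p^{(1+\alpha)/2}).
\]
If $v$ is a leading unit eigenvector of $\Sigma^*$, then
\[
\|Z\|_2\ge|Zv|\ge\{\lambda_1(\Sigma^*)\lambda_p(\Sigma^*)\}^{1/2}|\Gamma_pv|
\ge p^{\alpha/2}|\Gamma_pv| .
\]
The vector $\Gamma_pv$ is centred Gaussian with covariance $I+vv'$, so
$\|Z\|_2\ge p^{(1+\alpha)/2}/2$ with probability $1-o(1)$. Since $Z$ and $-Z$
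have the same law, $\lambda_1(Z)$ obeys this lower bound with probability at
least $1/2-o(1)$.

\emph{Case 2: $\alpha=\delta$ and $2a+\delta=1$.}
Now $\sqrt n\psi\sim54m\sqrt N$. Let $J$ be the $p\times N$ matrix whose
columns are the normalized indicators of the blocks, and let $M^\circ$ denote
$J'MJ$ with its diagonal set to zero. Then $\Delta_S^\circ=0$, and
$\|\Delta_L^\circ\|_*\le2\|\Delta_L\|_*\le4C\psi$ because
$\rank(\Delta_L)\le2$. By \eqref{nec}, the diagonal entries of $J'RJ$ are at
most $\psi/6$ in absolute value, so $R^\circ\preceq(7\psi/6)I_N$. As $R^\circ$
has trace zero, $\|R^\circ\|_*\le7N\psi/3$. For large $N$, therefore,
\[
\|\sqrt nE_n^\circ\|_*\le3N\sqrt n\,\psi\sim162\,mN^{3/2}.
\]
On the other hand, $J'ZJ$ has the law of $H^{1/2}\Gamma_NH^{1/2}$, where
$H=J'\Sigma^*J\succeq\kappa mI_N$. The latter matrix has nuclear norm at least
$\kappa m\|\Gamma_N\|_*$, and its diagonal has expected nuclear norm at most
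$\sqrt2\tr H=O(mN)$. By Wigner's theorem \citep[Theorem 2.1.1]{AGZ10}, the
empirical spectral distribution of $\Gamma_N/\sqrt N$ converges weakly, in
probability, to the semicircle law on $[-2,2]$, whose first absolute moment is
$8/(3\pi)>3/4$. Thus, with probability $1-o(1)$, we have
$\|\Gamma_N\|_*\ge\frac34N^{3/2}$ and
\[
\|Z^\circ\|_*\ge\tfrac12\kappa mN^{3/2}=200\,mN^{3/2},
\]
which violates the preceding bound. \qed

\end{document}
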